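# Approximating the Worst Average Distortion in Clustering with Lower-Bounded Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study partitions of an $n$-point metric space into arbitrarily many clusters of cardinality at least $k$. Abu-Khzam, Bazgan, Casel and Fernau compared nine objectives for this task. For the largest sum of distances within a cluster to its central vertex, they obtained the approximation ratio $4k-2$. For the largest average of these distances, they asked whether a constant ratio, or at least a ratio in $O(k)$, is possible. We approximate the first objective within a constant independent of $k$. For the second we obtain the ratio $O(\min\{k,\log n\})$, and a constant ratio if clusters of cardinality $k-1$ are tolerated. All algorithms are deterministic and run in polynomial time. We also raise the lower bound for approximating the first objective from $\frac{k}{k-1}$ to $2$ for all $k\ge5$.

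**Keywords** Clustering · Lower bounds · Approximation algorithms · Linear programming

## 1 Introduction

A minimum cluster size is a natural requirement when records are grouped for anonymisation, or when a facility only pays off with enough customers. If each group is represented by one of its members, the distances to this member measure the loss of information or the cost of service. A small total cost does not prevent individual groups from being very expensive, so it is of interest to control the worst group.

Abu-Khzam et al. [1] collected such tasks in the problem family $(\|\cdot\|,f)$-$k$-CLUSTER. Each cluster is measured by its radius, diameter or average distortion, and these values are combined by one of three norms. On metric instances, seven of the nine variants have approximation ratios independent of $k$. Four of these ratios appear in [1], and three follow from work on cellular clustering [2] and lower-bounded facility location [3, 14]. The two exceptions take the maximum of the average distortions, with or without weighting by cardinality. To our knowledge, the ratio $4k-2$ from [1] is the best known for the weighted variant, and no approximation has been given for the unweighted one.

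Our main result is a constant-factor approximation for the weighted variant (Theorem 2). For the unweighted variant we obtain the ratio $O(\min\{k,\log n\})$ (Theorem 4), which answers the $O(k)$ part of the open question in [1]. We do not settle its constant-factor part, but we reach a constant factor if each cluster may lack one vertex (Theorem 3). Our constants are large and have not been optimised, so $4k-2$ remains the better guarantee for small $k$.

Section 2 fixes the model. Section 3 selects candidate centres and relates them to an optimal partition. Section 4 reduces clustering to a supply problem on these centres. Section 5 proves lower bounds, and Sect. 6 solves the supply problem and derives the approximations. Related work is discussed where it is used, and Table 1 in the conclusions compares old and new ratios.

## 2 Model and Basic Tools

Let $V$ be a set of $n$ vertices with rational distances $d$, and let $2\le k\le n$ be part of the input. In [1], $d$ is induced by an edge-weighted graph. We assume throughout that $d$ satisfies the triangle inequality, since otherwise no constant ratio is possible unless P = NP [1, Proposition 6]. A *$k$-cluster* is a partition of $V$ into sets of cardinality at least $k$. The *average distortion* of a set $P$ is
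$$\operatorname{avg}(P)=\frac1{|P|}\min_{c\in P}\sum_{v\in P}d(c,v),$$
and a minimising $c$ is a *central vertex*. We consider two problems.

> $(\|\cdot\|_\infty^w,\operatorname{avg})$-$k$-CLUSTER
> **Input:** $V$, $d$ and $k$.
> **Output:** A $k$-cluster $\mathfrak P$ minimising $\max_{P\in\mathfrak P}|P|\operatorname{avg}(P)$.

> $(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER
> **Input:** $V$, $d$ and $k$.
> **Output:** A $k$-cluster $\mathfrak P$ minimising $\max_{P\in\mathfrak P}\operatorname{avg}(P)$.

We write $B(v,r)$ and $B^\circ(v,r)$ for closed and open balls, and $d(v,A)$ for the distance from $v$ to a set $A$. All constants hidden in $O(\cdot)$ are absolute.

We may use centres outside their clusters at the expense of a factor of two.

**Lemma 1** *For every non-empty $Q\subseteq V$ and every $c\in V$, we have $|Q|\operatorname{avg}(Q)\le2\sum_{v\in Q}d(c,v)$.*

*Proof* If $u\in Q$ is nearest to $c$, then $d(u,v)\le2d(c,v)$ for all $v\in Q$. □

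An *assignment* of $X\subseteq V$ to $C\subseteq V$ is a non-negative matrix $x=(x_{cv})_{c\in C,v\in X}$ with $\sum_cx_{cv}\le1$ for all $v$. It is *complete* if equality holds for all $v$. At a centre $c$, its *mass* is $\sum_vx_{cv}$, its *load* is $\sum_vx_{cv}d(c,v)$, and its *range* is the largest $d(c,v)$ with $x_{cv}>0$, or $0$ if there is none. The following is the rounding of Shmoys and Tardos [12].

**Lemma 2** *From a complete assignment $x$ of $X$ to $C$, one can compute in polynomial time a partition $(Q_c)_{c\in C}$ of $X$, possibly with empty parts, such that for every $c$:*

- *$|Q_c|$ is the mass at $c$, rounded up or down;*
- *$x_{cv}>0$ for all $v\in Q_c$;*
- *$\sum_{v\in Q_c}d(c,v)$ is at most the load plus the range at $c$.*

*Proof* For each $c$, pour the fractions $x_{cv}$ into unit bins in order of non-increasing $d(c,v)$. This gives a fractional matching between vertices and bins which covers $X$ and all full bins. By integrality of the bipartite matching polytope, its support contains a matching with the same property. A vertex matched to the first bin of $c$ contributes at most the range. A vertex matched to a later bin contributes at most the average distance in the preceding bin. □

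It suffices to design algorithms for a known scale. The optimum is $0$ exactly if every maximal set of vertices at mutual distance $0$ has at least $k$ elements. Otherwise it lies between $d_{\min}/n$ and $nd_{\max}$, where $d_{\min}$ and $d_{\max}$ are the extreme positive distances. Suppose a polynomial-time algorithm returns cost at most $\beta$ whenever the optimum is at most $\alpha$. We scale $d$ by each of the polynomially many relevant powers of two, discard unsuccessful runs, and keep the best output. This yields the ratio $2\beta/\alpha$.

## 3 Structural Properties of Cheap Partitions

Fix a rational $\varepsilon\in(0,1]$ and $R\in\{k,\infty\}$. In Sects. 3, 4 and 6 we assume that there is a $k$-cluster $\mathfrak P^*$ in which every $P$ has a vertex $c_P\in P$ with
$$\sum_{v\in P}d(c_P,v)\le\varepsilon|P|\qquad\text{and}\qquad\max_{v\in P}d(c_P,v)\le R.\tag{1}$$
The algorithms know $\varepsilon$ and $R$, but not $\mathfrak P^*$. Put
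$$q=\lfloor k/5\rfloor,\qquad h=k-q\ge 4k/5,\qquad L=7k.$$

Let $N(c)$ be a set of $k$ vertices nearest to $c$. Call $c$ *eligible* if $\sum_{v\in N(c)}d(c,v)\le\varepsilon k$. Every $c_P$ is eligible. For eligible $c$, at most $q$ vertices of $N(c)$ lie outside $B(c,5)$, so we can fix a *core* $K_c\subseteq N(c)\cap B(c,5)$ of cardinality $h$.

Let $b(c)=|B(c,25)|$. Call $c$ *large* if $b(c)\ge8k/5$, and *small* otherwise. Scan the eligible vertices by non-increasing $b(c)$. Accept $c$ as a *site* unless an earlier large site lies within distance $50$ or an earlier small site lies within distance $10$. Let $F$ be the set of sites.

We say that $P\in\mathfrak P^*$ is *attached* to a small site $j$ if $d(j,c_P)\le10$. Let $P^\circ=P\cap B(c_P,5)$. By (1), $|P^\circ|\ge4|P|/5$.

**Lemma 3** *Distinct sites have distance more than $20$, and more than $50$ if one of them is large. Every cluster of $\mathfrak P^*$ is attached to at most one small site. Every small site has at most one attached cluster, and this cluster has fewer than $2k$ vertices.*

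*Proof* Large vertices are scanned first, which gives the bound $50$. Small sites $i\ne j$ have distance more than $10$, so their cores are disjoint. If $d(i,j)\le20$, both cores would lie in $B(j,25)$, contradicting $b(j)<8k/5$. This proves the first two statements. The last one holds because $P^\circ\subseteq B(j,15)$ for every $P$ attached to $j$. □

Let $W$ be the set of vertices in no core of a small site. Let $I$ consist of the vertices of $W$ within distance $55$ of a large site. Partition $I$ into sets $I_c$ by giving each vertex to the earliest such site $c$. By Lemma 3, the balls $B(c,25)$ of the large sites are pairwise disjoint subsets of $I$. Define
$$w_c=\begin{cases}k&\text{if $c$ is small,}\\ \max\{b(c),|I_c|\}&\text{if $c$ is large,}\end{cases}\qquad r_c=\min\{R,2w_c\}+65.$$
We aim for load $O(w_c)$ and range $O(r_c)$ at each site. Note that $k\le r_c=O(w_c)$, and that small sites have the least values of both $w_c$ and $r_c$.

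For a small site $j$, let $\ell_j$ be the distance to the nearest other site, or $\infty$ if there is none. Its *private set* is $M_j=(N(j)\setminus K_j)\cap B^\circ(j,\ell_j/2)$. As $\ell_j>20$, the private sets are pairwise disjoint subsets of $W$. Eligibility gives
$$\sum_{v\in M_j}d(j,v)\le k\qquad\text{and}\qquad0\le q-|M_j|\le2\varepsilon k/\ell_j.\tag{2}$$

Let $S^*$ be the set of small sites without an attached cluster. The next lemma shows that the other sites can absorb their cores.

**Lemma 4** *There is a complete assignment of $V$ to $F$ with load at most $122w_c$ and range at most $r_c$ at each site $c$. Moreover, there are probability vectors $(p^*_{ic})_{c\in F\setminus S^*}$, $i\in S^*$, such that $p^*_{ic}>0$ implies $d(i,c)\le r_c$, and*
$$k\sum_{i\in S^*}d(i,c)\,p^*_{ic}\le35\varepsilon w_c\qquad\text{for all }c.$$

*Proof* We distribute each $P\in\mathfrak P^*$ over $F\setminus S^*$ in fractions $\xi_{cP}$. If $P$ is attached to $j$, put $\xi_{jP}=1$.

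If $P$ is not attached, then $P^\circ\subseteq W$. The scan also provides a large site $c_0$, possibly $c_P$ itself, with $d(c_0,c_P)\le50$ and $b(c_0)\ge b(c_P)\ge4|P|/5$. Hence $P^\circ\subseteq I$, and we put $\xi_{cP}=|P^\circ\cap I_c|/|P^\circ|$ for large $c$. If this fraction is positive, then $c$ was scanned no later than $c_0$, so $b(c)\ge4|P|/5$.

Together with Lemma 3, this shows
$$\sum_P\xi_{cP}|P|\le2w_c,\qquad\text{and}\qquad\xi_{cP}>0\ \Rightarrow\ d(c,c_P)\le60,\ |P|\le2w_c.\tag{3}$$
Put $x^*_{cv}=\xi_{cP}$ for $v\in P$. By (1) and (3), the load at $c$ is at most $61\cdot2w_c$ and the range is at most $r_c-5$.

For $i\in S^*$, let $p^*_{ic}=\frac1h\sum_{v\in K_i}x^*_{cv}$. The condition on the support follows from the bound on the range. Consider $v\in K_i\cap P$. As $P$ is not attached to $i$, we have $d(v,c_P)>5$. Thus $\xi_{cP}>0$ implies $d(i,c)\le65+d(v,c_P)\le14d(v,c_P)$. Since the cores are disjoint,
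$$k\sum_{i\in S^*}d(i,c)p^*_{ic}\le\frac{14k}{h}\sum_P\xi_{cP}\,\varepsilon|P|\le35\varepsilon w_c.\qquad\square$$

Each small site outside $S^*$ can keep its core and find $q$ further vertices cheaply.

**Lemma 5** *There are pairwise disjoint sets $O_j\subseteq W\cup\bigcup_{i\in S^*}K_i$ of cardinality $q$, one for each small site $j\notin S^*$, with*
$$\sum_{v\in O_j}\max\{0,d(j,v)-30\}\le\varepsilon k.$$
*In particular, $\sum_{v\in O_j}d(j,v)\le L$.*

*Proof* Let $P$ be attached to $j$, and let $P_j$ consist of $k$ vertices of $P$ nearest to $c_P$. Their distances to $c_P$ sum to at most $\varepsilon k$, so at least $h$ of them lie in $B(j,15)$. Hence there is an injection from $K_j\setminus P_j$ into $(P_j\cap B(j,15))\setminus K_j$. Its image lies in $W$ by Lemma 3.

Over all $j$, the domains and images of these injections are pairwise disjoint. Let $\phi$ be the permutation of $V$ that exchanges each argument with its image and fixes all other vertices. It moves each vertex by at most $20$, and $K_j\subseteq\phi(P_j)$. The sets $O_j=\phi(P_j)\setminus K_j$ are therefore disjoint, have cardinality $q$, and avoid the cores of all small sites outside $S^*$. Finally, $d(j,\phi(v))\le d(c_P,v)+30$ for $v\in P_j$, and $\varepsilon k+30q\le L$. □

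## 4 Connections to Facility Location

For lower-bounded facility location, Svitkina [14] regards a closed facility as a supply of clients for the others. Ahmadian and Swamy [3] let this supply be unlimited, and repair any excess by closing further facilities. We adopt both ideas. Their analyses bound the total cost, whereas we must bound the cost at every site.

A set $S$ of small sites is *removable* if it comes with probability vectors $(\mu_{ic})_{c\in F\setminus S}$, $i\in S$, such that
$$k\sum_{i\in S}d(i,c)\mu_{ic}\le980w_c\quad\text{for all }c,\qquad\text{and}\qquad\mu_{ic}>0\ \Rightarrow\ d(i,c)\le9r_c.$$

We obtain removable sets from a linear system in non-negative variables $y_i$ and $p_{ic}$, where $i$ ranges over the small sites and $c$ over $F$. Here $y_i$ is the extent to which $i$ is closed, and $p_{ic}$ is the part of $i$ absorbed by $c$.
$$\sum_cp_{ic}=y_i\le1,\qquad p_{ic}=0\ \text{ if }c=i\text{ or }d(i,c)>r_c,\tag{4}$$
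$$k\,d(i,c)\,p_{ic}\le35w_cy_i,\tag{5}$$
$$k\sum_id(i,c)\,p_{ic}\le35w_c.\tag{6}$$
By Lemma 4, the indicator vector $y^*$ of $S^*$ and $p^*$, extended by zeros, form a solution.

Write $y(A)$ for the sum of $y_i$ over the small sites in $A$. A small site $s$ with a finite radius $\rho_s$ is a *seed* if $B(s,\rho_s)$ contains at least two sites and one of the following holds:

- (a) $y(B(s,\rho_s))\ge\frac12$;
- (b) $y_s>0$, and $p_{sc}=0$ for all $c\notin B(s,\rho_s)$.

**Lemma 6** *Given a solution of (4)–(6) and a set of seeds, one can compute in polynomial time a removable set $S$ with $d(s,S)\le5\rho_s$ for every given seed $s$.*

*Proof* As in [13], scan the seeds by non-decreasing radius. Keep $s$ if $d(s,s')>2\rho_s+2\rho_{s'}$ for all previously kept $s'$. For each kept $s$ we will put one site $i_s\in B(s,\rho_s)$ into $S$. This gives the distance bound.

Fix a kept $s$. Let $A_s$ be the set of small sites in $B(s,\rho_s)$, and let $\omega_i=\sum_{c\notin B(s,2\rho_s)}p_{ic}$ for $i\in A_s$. Choose $i_s\in A_s$ to minimise $\omega_i/y_i$ among the sites with $y_i>0$. The minimum is at most $2\sum_{i\in A_s}\omega_i$ in case (a), and it is $0$ in case (b). So there is $\gamma_s\in[0,2]$ for which
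$$\mu_{i_sc}=\begin{cases}p_{i_sc}/y_{i_s}&\text{if }c\in B(s,2\rho_s),\\ \gamma_s\sum_{i\in A_s}p_{ic}&\text{otherwise}\end{cases}$$
is a probability vector on $F\setminus\{i_s\}$.

A site $c$ lies in $B(s,2\rho_s)$ for at most one kept $s$, and (5) bounds this contribution. For every other kept $s$, we have $d(i_s,c)\le3d(i,c)$ for all $i\in A_s$. As the sets $A_s$ are disjoint, (6) gives
$$k\sum_sd(i_s,c)\mu_{i_sc}\le(35+6\cdot35)w_c=245w_c.$$
Also, $\mu_{i_sc}>0$ implies $d(i_s,c)\le3r_c$.

It remains to avoid recipients in $S$. For each $c=i_{s'}\in S$, fix another site $c'\in B(s',\rho_{s'})$ and redirect all fractions from $c$ to $c'$. These sites $c'$ are distinct and lie outside $S$. If $\mu_{i_sc}>0$, then $s\ne s'$, so $d(i_s,c)>\rho_{s'}$ and $d(i_s,c')\le3d(i_s,c)$. Since $w_c\le w_{c'}$ and $r_c\le r_{c'}$, the two bounds at $c'$ become $4\cdot245w_{c'}=980w_{c'}$ and $9r_{c'}$. □

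We now state the supply problem. A *plan with defect* $\delta\in\{0,1\}$ consists of a removable set $S$, an assignment $g$ of $W$ to the small sites, and numbers $a_j\ge0$, such that for every small site $j$:

- (P1) $q-\delta\le a_j+\sum_vg_{jv}\le q$;
- (P2) the load and the range of $g$ at $j$ are at most $14k$;
- (P3) if $a_j>0$, then $\max\{1,a_j\}\cdot d(j,S)\le980k$.

Thus $j$ orders $a_j$ vertices from the nearest site in $S$, regardless of how many are available there.

**Proposition 1** *From a plan with defect $\delta$, one can compute in polynomial time a partition of $V$ into sets $Q_c$, indexed by some of the sites, with $|Q_c|\ge k-\delta$ and $\sum_{v\in Q_c}d(c,v)=O(|Q_c|)$. If $R=k$, then also $d(c,v)=O(k)$ for all $v\in Q_c$.*

*Proof* We build one assignment that gives enough mass to every surviving site and another that covers $V$, and then combine them.

*Step 1: Requests.* Call the large sites and the sites in $S$ *suppliers*. For each small site $j\notin S$, let $\bar a_j=a_j+\sum_{v\in I}g_{jv}\le k/5$. If $\bar a_j>0$, then $j$ becomes a *customer* of a nearest supplier $s(j)$. We have $d(j,s(j))\le d(j,v)+55$ for all $v\in I$, so (P2) and (P3) give
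$$\max\{1,\bar a_j\}\cdot d(j,s(j))=O(k).\tag{7}$$
Now delete from $g$ all entries with $v\in I$ or $j\in S$.

*Step 2: Serving the requests.* Each supplier $s$ provides a stock of mass $2k/5$. It is spread uniformly over $K_s$ if $s$ is small, and over $B(s,25)$ if $s$ is large. In the latter case it uses at most $1/4$ of each vertex.

Order the customers $j_1,j_2,\dots$ of $s$ by non-decreasing distance from $s$. Let $m\ge0$ be least with
$$A:=\sum_{t>m}\bar a_{j_t}\le(m+1)\,\frac{2k}5.$$
Close $j_1,\dots,j_m$, and add mass $2k/5$ from each of their cores to the stock. Give each remaining customer $j$ mass $\bar a_j$ from the stock. All stock vertices are within distance $2d(j,s)+25$ of $j$. By (7), this causes load and range $O(k)$ at $j$.

If $m\ge1$, minimality gives $A>2km/5-k/5\ge km/5$. For a closed customer $i$ and a remaining customer $j$ of $s$, put $\mu'_{ij}=\bar a_j/A$. These are probability vectors. They satisfy $d(i,j)\le2d(j,s)=O(k)$ and
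$$k\sum_id(i,j)\mu'_{ij}\le10\,\bar a_j\,d(j,s)=O(k).$$
Let $S'$ be the set of all closed customers, and let $F'=F\setminus(S\cup S')$.

Define an assignment $\hat g$ to $F'$ as follows. A small site receives its core, its remaining entries of $g$, and its share of the stock. Its mass is at least $k-\delta$ by (P1). A large site $c$ receives $5/8$ of each vertex of $B(c,25)$ and, in addition, $1/8$ of each vertex of $I_c$. Its mass is at least $\max\{k,w_c/8\}$.

No vertex is overused. Vertices of $I$ are used to an extent of at most $\frac58+\frac18+\frac14=1$. Vertices of $W\setminus I$ are used only by $g$. Each core of a small site either stays with its site or feeds one stock. At every $c\in F'$, the assignment $\hat g$ has mass at least $\max\{k-\delta,w_c/8\}$, load $O(w_c)$ and range $O(r_c)$.

*Step 3: Covering all vertices.* By linear programming, compute a complete assignment $x$ with the bounds of Lemma 4. Forward everything assigned to a site $i\in S$ in the proportions $\mu_{ic}$.

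A small site with load $O(k)$ has mass $O(k)$, because fewer than $8k/5$ vertices lie within distance $25$ of it. As distinct sites have distance more than $20$, the load at $c$ grows by at most
$$\sum_{i\in S}\mu_{ic}\bigl(O(k)+O(k)\,d(i,c)\bigr)=O\Bigl(k\sum_{i\in S}\mu_{ic}d(i,c)\Bigr)=O(w_c).$$
The range stays $O(r_c)$, since $r_i\le r_c$. Repeat this once with $S'$ and $\mu'$, for which Step 2 provides the same kind of bounds. Now $x$ is a complete assignment to $F'$ with loads $O(w_c)$ and ranges $O(r_c)$.

*Step 4: Rounding.* Apply Lemma 2 to the complete assignment
$$\hat g_{cv}+\Bigl(1-\sum_{c'}\hat g_{c'v}\Bigr)x_{cv}.$$
Each resulting set $Q_c$ has at least $\max\{k-\delta,w_c/16\}$ vertices. They lie within distance $O(r_c)$ of $c$, and their distances to $c$ sum to $O(w_c+r_c)=O(|Q_c|)$. If $R=k$, then $r_c=k+65=O(k)$. □

## 5 Complexity Results

For $(\|\cdot\|^w_\infty,\operatorname{avg})$-$k$-CLUSTER, ratios below $\frac k{k-1}$ are excluded in [1, Corollary 4]. This bound tends to $1$ as $k$ grows. We obtain stronger bounds by a different reduction from exact cover. The following restricted version is NP-complete [8, Problem SP2].

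> BOUNDED EXACT-3-COVER
> **Input:** A finite universe and a family of 3-element subsets, with each element in at most three of them.
> **Question:** Does some subfamily partition the universe?

**Theorem 1** *Let $k\ge5$ be fixed. Unless P = NP, there is no polynomial-time approximation on metric instances with a constant ratio below $2$ for $(\|\cdot\|^w_\infty,\operatorname{avg})$-$k$-CLUSTER, or below $\frac{2k}{k+2}$ for $(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER.*

*Proof* Take the incidence graph of elements and sets, and attach $k-3$ new leaves to each set node, which then has degree $k$. Replace each element node by a *group* of $k-1$ vertices and every other node by a group of $k$ vertices. Distances are $\eta\in(0,1)$ within a group, $1$ between adjacent groups, and $2$ otherwise. This is a metric.

Given an exact cover, dissolve the group of each chosen set by sending one vertex to each adjacent group. This yields a $k$-cluster with $|P|\operatorname{avg}(P)\le1+k\eta$, and hence $\operatorname{avg}(P)\le(1+k\eta)/k$, for every cluster $P$.

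Conversely, consider any $k$-cluster. Fix a central vertex in each cluster and call its group the *home* of the cluster. Call a cluster *tight* if at most one of its vertices lies outside its home, and this vertex lies in an adjacent group. Suppose that all clusters are tight.

Each group is then home to at most one cluster. A group that is not a home sends its vertices to distinct adjacent groups. This is impossible for leaves, and also for elements, as $k-1>3$. A set group that is not a home sends one vertex to each of its neighbours. The cluster of an element consists of its whole group and exactly one vertex of a set group.

If a set group is a home, then it and its leaves contain $(k-2)k$ vertices and host $k-2$ clusters. These clusters can use no other vertices, so this set group gives nothing to an element. Hence the sets whose groups are not homes form an exact cover.

For a no-instance, some cluster $P$ is therefore not tight. If it has $t$ vertices outside its home, then $|P|\operatorname{avg}(P)\ge\max\{2,t\}$ and $\operatorname{avg}(P)\ge\max\{2,t\}/(k+t)\ge2/(k+2)$. Choosing $\eta$ small enough proves both claims. □

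## 6 Approximation Results

For the total distance to the centres, the first approximations satisfied only a constant fraction of the lower bound [10, 11]. Svitkina [14] removed this violation, and Ahmadian and Swamy [3] improved her ratio from $448$ to $82.6$. These results give no guarantee for individual clusters. The largest sum of distances in a cluster has been studied for star covers [5, 7], where the number of clusters is restricted and their cardinalities are free. The ratio $4k-2$ in [1, Proposition 10] comes from minimising the largest diameter, which cannot distinguish one distant vertex from $k$ of them.

We find plans by a procedure that either rounds a fractional solution or cuts it off, following Carr et al. [6]. Deriving the cut from the demand left by a maximum flow is inspired by the work of An et al. [4] on capacitated facility location. The main new ingredient is inequality (10) below, which lets us work with a separate load bound at every site.

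Extend (4)–(6) by variables $z_{jv}\in[0,1]$, for small sites $j$ and $v\in W$, subject to
$$\sum_vd(j,v)z_{jv}\le L,\qquad z_{jv}=0\ \text{ if }d(j,v)>L.\tag{8}$$
Put $O_j=\emptyset$ for $j\in S^*$, and let $z^*_{jv}$ indicate whether $v\in O_j$. By Lemmas 4 and 5, the *reference point* $(y^*,p^*,z^*)$ satisfies (4)–(6) and (8).

**Lemma 7** *Given a rational solution $(y,p,z)$ of (4)–(6) and (8), one can compute in polynomial time one of the following:*

- *a plan, with defect $0$ if $R=k$ and with defect $1$ if $R=\infty$;*
- *a linear inequality that is violated by $(y,p,z)$ and satisfied by the reference point, and whose encoding length is polynomial in the size of the clustering instance alone.*

*Proof* Let $\lambda=20L=140k$. For $v\in V$, define
$$\tau(v)=\min\bigl(\{\lambda\}\cup\{r\ge0:y(B(v,r))>\tfrac12\}\bigr).$$
Then $|\tau(u)-\tau(v)|\le d(u,v)$ and $y(B^\circ(v,\tau(v)))\le\frac12$.

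Call a small site $j$ *special* if $y_j>\frac12$, which is equivalent to $\tau(j)=0$. Otherwise call it *regular*. Call $j$ *remote* if $y(B(j,2\lambda))=0$. A remote site is regular and has $\tau(j)=\lambda$. Let $t_j=0$ for remote $j$, and $t_j=\lambda/\tau(j)$ for the other regular sites.

Build a network with a source, a sink, one node for each $v\in W$ and one node for each regular site $j$. It has the following arcs:

- from the source to each $v\in W$, with capacity $1$;
- from $v$ to $j$, with capacity $u_{jv}=2z_{jv}$ if $d(j,v)<\tau(j)/2$, and $u_{jv}=0$ otherwise;
- from the source to $j$, with capacity $t_j$;
- from $j$ to the sink, with capacity $q$.

Compute a maximum flow, and let $g_{jv}$ be its value on the arc from $v$ to $j$. By (8), the assignment $g$ has loads at most $2L$ and ranges at most $L$.

**Case 1: All arcs into the sink are saturated.** Extend $g$ by giving each special site $i$ its private set $M_i$. No regular site $j$ uses a vertex of $M_i$. Indeed, $g_{jv}>0$ implies $d(j,v)<\tau(j)/2\le d(i,j)/2$, whereas $v\in M_i$ implies $d(i,v)<d(i,j)/2$. By (2), property (P2) holds.

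Put $a_j=q-\sum_vg_{jv}$. Let $\rho_j=\tau(j)$ for regular $j$, and $\rho_j=\min\{\ell_j,\lambda\}$ for special $j$. The capacities $t_j$ and (2) give
$$\max\{1,a_j\}\le\lambda/\rho_j,$$
and $a_j=0$ if $j$ is remote. If $\rho_j<\lambda$, then $j$ is a seed of type (a). Its ball contains a second site because $y_j\le\frac12$ if $j$ is regular, and because $\rho_j=\ell_j$ if $j$ is special.

If $R=\infty$, apply Lemma 6 to these seeds. For each of them, $\max\{1,a_j\}d(j,S)\le5\lambda$. Every other small site has $a_j\le1$, and resetting these numbers to $0$ gives a plan with defect $1$.

If $R=k$, then $r_c\le\lambda$ for all $c$. By (4), every $j$ with $y_j>0$ and $\rho_j=\lambda$ is then a seed of type (b). Apply Lemma 6 to the seeds of both types. As before, (P3) holds when $\rho_j<\lambda$. If $\rho_j=\lambda$ and $a_j>0$, then $j$ is not remote, so some seed lies within distance $2\lambda$ of $j$. Hence $d(j,S)\le7\lambda=980k$. As $a_j\le1$, we have a plan with defect $0$.

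**Case 2: Some arc into the sink is not saturated.** Let $U$ be the regular sites and $X$ the vertices of $W$ on the sink side of a minimum cut. Then
$$\sum_{j\in U}\Bigl(t_j+\sum_{v\in W\setminus X}u_{jv}\Bigr)<q|U|-|X|.\tag{9}$$
The flow saturates the arcs from the source to $X$ and sends nothing from $X$ to sites outside $U$. So $g$ restricts to a complete assignment of $X$ to $U$. Lemma 2 turns it into a partition $(G_j)_{j\in U}$ of $X$ with
$$|G_j|\le q,\qquad G_j\subseteq B(j,L),\qquad\sum_{v\in G_j}d(j,v)\le3L.$$
Put $e_j=q-|G_j|\ge0$.

Keep $\tau$, $U$, $X$, the numbers $e_j$ and the set of remote sites fixed. We output the following inequality in the variables $(y',p',z')$:
$$\sum_{j\in U}e_j\bigl(1-y'(B^\circ(j,\tau(j)))\bigr)\le\sum_{j\in U}\Bigl(\sum_{v\in W\setminus X}z'_{jv}+\frac{8L}{\tau(j)}\,\chi_j(y')\Bigr).\tag{10}$$
Here $\chi_j(y')=y'(B(j,2\lambda))$ if $j$ is remote, and $\chi_j(y')=1$ otherwise. Each $e_j$ is an integer at most $q$, and each $\tau(j)$ is $\lambda$ or a distance of the instance. This bounds the encoding length.

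*The given point violates (10).* Its left-hand side is at least $\frac12\sum_je_j=\frac12(q|U|-|X|)$. By (8), the entries $z_{jv}$ with $d(j,v)\ge\tau(j)/2$ sum to at most $2L/\tau(j)$, and to $0$ if $j$ is remote. Since $\lambda=20L$, the term of $j$ on the right-hand side is at most $\frac12\bigl(t_j+\sum_{v\in W\setminus X}u_{jv}\bigr)$. Now apply (9).

*The reference point satisfies (10).* For $v\in U\cup X$ we have $\tau(v)>0$, because each $v\in X$ has distance less than $\tau(j)/2$ from some $j\in U$. For these vertices, define
$$\sigma(v)=d(v,S^*),\qquad\kappa(v)=\max\{\sigma(v),\tau(v)\},\qquad\pi(v)=\sigma(v)/\kappa(v).$$
On the cores of the sites in $S^*$, put $\pi=0$. If $S^*=\emptyset$, put $\pi=1$ everywhere instead. For every $j\in U$, we have $\pi(j)\ge1-y^*(B^\circ(j,\tau(j)))$.

Let $O'_j=O_j\setminus(W\setminus X)$. We claim that
$$|\pi(j)-\pi(v)|\le\frac{2d(j,v)}{\tau(j)}\qquad\text{for }j\in U,\ v\in O'_j\cup G_j.\tag{11}$$
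This is trivial if $S^*=\emptyset$. Otherwise, both $\sigma$ and $\kappa$ differ by at most $d(j,v)$ between $j$ and a vertex $v\in X$. For such $v$, the claim follows from
$$\pi(j)-\pi(v)=\frac{\sigma(j)-\sigma(v)}{\kappa(j)}+\pi(v)\,\frac{\kappa(v)-\kappa(j)}{\kappa(j)}.$$
Any other $v\in O'_j$ lies in a core $K_i$ with $i\in S^*$ and $i\ne j$. Then $\sigma(j)\le d(j,i)\le2d(j,v)$, which again gives (11).

If $j\in S^*$ then $\pi(j)=0$, and otherwise $|O_j|=q$. Hence the left-hand side of (10) at the reference point is at most
$$\sum_{j\in U}\pi(j)\bigl(|O_j|-|G_j|\bigr)\le\sum_{j\in U}\sum_{v\in W\setminus X}z^*_{jv}+\sum_{j\in U}\Bigl(\sum_{v\in O'_j}\pi(v)-\sum_{v\in G_j}\pi(v)\Bigr)+\sum_{j\in U}E_j,$$
where
$$E_j=\sum_{v\in O'_j}|\pi(j)-\pi(v)|+\sum_{v\in G_j}|\pi(j)-\pi(v)|.$$
The middle sum is at most $0$, because the sets $O'_j$ are disjoint, $\pi$ vanishes on $O'_j\setminus X$, and the sets $G_j$ partition $X$.

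By (11), $E_j\le2(L+3L)/\tau(j)=8L/\tau(j)$. Moreover, suppose that $y^*(B(j,2\lambda))=0$. Then $j$ and all vertices of $O'_j\cup G_j\subseteq B(j,L)$ have distance at least $\lambda$ from $S^*$. So $\pi=1$ on these vertices, and $E_j=0$. As $y^*$ is integral, we obtain $E_j\le8L\chi_j(y^*)/\tau(j)$ in all cases. This proves (10). □

**Proposition 2** *A plan can be computed in polynomial time, with defect $0$ if $R=k$ and with defect $1$ if $R=\infty$.*

*Proof* The ellipsoid method finds a point of a non-empty rational polyhedron in oracle-polynomial time, given a separation oracle and a bound on the encoding length of the defining inequalities [9, Sect. 6.4]. Apply it to the polytope defined by (4)–(6), (8), the bounds on the variables, and all inequalities that Lemma 7 can output. This polytope contains the reference point.

For each query, test the explicit constraints and, if they hold, run Lemma 7. Either we obtain a plan and stop, or we obtain a separating inequality. If the method returns a point of the polytope, Lemma 7 yields a plan for that point. □

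We can now prove the main result.

**Theorem 2** *There is an absolute constant $C$ such that $(\|\cdot\|^w_\infty,\operatorname{avg})$-$k$-CLUSTER on metric instances, with $k$ part of the input, is $C$-approximable in deterministic polynomial time.*

*Proof* By the scaling argument of Sect. 2, it suffices to find a solution of cost $O(k)$ whenever the optimum is at most $k$. In this case (1) holds with $\varepsilon=1$ and $R=k$. Propositions 1 and 2 give a $k$-cluster with sets $Q_c$ whose distances to $c$ are $O(k)$ individually and $O(|Q_c|)$ in total.

We split these sets, as is also done for star covers [5]. Let $m=\lfloor|Q_c|/k\rfloor$, and deal the vertices of $Q_c$ cyclically into $m$ parts in order of non-increasing distance from $c$. Each part has at least $k$ vertices. Apart from the first, each vertex of a part is no farther from $c$ than the average of the preceding round. The distance sum of a part is therefore at most
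$$\max_{v\in Q_c}d(c,v)+\frac1m\sum_{v\in Q_c}d(c,v)=O(k),$$
since $|Q_c|/m<2k$. Lemma 1 completes the proof. □

**Theorem 3** *For a metric instance of $(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER with optimum $\mathrm{opt}$, one can compute in deterministic polynomial time a partition into sets of cardinality at least $k-1$, each of average distortion $O(\mathrm{opt})$.*

*Proof* If the optimum is at most $1$, then (1) holds with $\varepsilon=1$ and $R=\infty$. Propositions 1 and 2 and Lemma 1 give such a partition of cost $O(1)$. The scaling argument finishes the proof. □

To recover the last vertex, we use a smaller $\varepsilon$ and construct the plan differently. The construction combines Wolsey's greedy method for submodular covering [15] with exponential prices, as used for packing constraints by Young [16].

**Theorem 4** *$(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER on metric instances is $O(\min\{k,\log n\})$-approximable in deterministic polynomial time.*

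*Proof* If the optimum is at most $\varepsilon$, then (1) holds with $R=\infty$. By Proposition 1, Lemma 1 and scaling, a plan with defect $0$ yields the ratio $O(1/\varepsilon)$. We construct such a plan for two values of $\varepsilon$ and return the better partition.

For $\varepsilon=1/k$, inequality (2) and $\ell_j>20$ give $|M_j|=q$ for every small site. The private sets thus form a plan with $S=\emptyset$ and all $a_j=0$.

Now let $\varepsilon=1/(4\lceil\log_2n\rceil)$. Give each small site $j$ the *slots* $(j,t)$, $1\le t\le q$, and put $\theta_t=35+\varepsilon k/t$. There are at most $n$ slots, and
$$\sum_{t=1}^q\theta_t\le35q+\varepsilon k(1+\ln n)\le8k.\tag{12}$$
A slot $(j,t)$ may be matched to a vertex of $W\cap B(j,\theta_t)$. A set $T$ of small sites *serves* it if $d(j,T)\le\theta_t$. Take a maximum matching between $W$ and the slots not served by $T$, and let $\Delta(T)$ be the number of these slots that remain unmatched.

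By Lemma 5, for $j\notin S^*$ the $t$-th farthest vertex of $O_j$ lies within distance $\theta_t-5$ of $j$. Either it belongs to $W$ and can be matched to $(j,t)$, or $S^*$ serves this slot. Sites in $S^*$ serve their own slots. Thus $\Delta(S^*)=0$.

The number $\Delta(T)$ is the nullity of the set of unserved slots in a transversal matroid. Nullity is monotone and supermodular, so the *gain* $\Delta(T)-\Delta(T\cup\{i\})$ of a site $i$ is non-negative and does not increase as $T$ grows. Consequently,
$$\sum_{i\in S^*}\bigl(\Delta(T)-\Delta(T\cup\{i\})\bigr)\ge\Delta(T).\tag{13}$$

An *option* is a small site $i$ together with a probability vector $(p_{ic})_c$, supported on sites $c\ne i$ with $d(i,c)\le r_c$, whose *usages*
$$u_c=\frac{k\,d(i,c)\,p_{ic}}{35\varepsilon w_c}$$
are all at most $1$. By Lemma 4, the sites in $S^*$ have options whose usages sum to at most $1$ at every $c$.

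Start with $T=\emptyset$ and prices $\psi_c=1$ for $c\in F$. While $\Delta(T)>0$, choose an option of positive gain that minimises $\sum_c\psi_cu_c$ divided by the gain. Add its site to $T$, and multiply each $\psi_c$ by $1+u_c$. Each choice requires a basic optimal solution of one linear program per site, and there are at most $n$ rounds.

Let $\Psi=\sum_c\psi_c$. By (13) and averaging over $S^*$, an option of positive gain exists, and the chosen ratio is at most $\Psi/\Delta(T)$. A round with gain $\gamma$ therefore multiplies $\Psi$ by at most $\exp(\gamma/\Delta(T))$. The quotients $\gamma/\Delta(T)$ sum to at most $1+\ln n$, so in the end $\Psi\le3n^2$. Since $1+u\ge2^u$ on $[0,1]$, the total usage of each site is at most $\log_2(3n^2)\le1/\varepsilon$.

The indicator vector of $T$ and the chosen options thus satisfy (4)–(6). Every $i\in T$ has $\ell_i<\infty$, as it has an option, and is a seed of type (a) with radius $\ell_i$. Lemma 6 gives a removable set $S$ with $d(i,S)\le5\ell_i$ for all $i\in T$.

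Give each $i\in T$ its private set, and put $a_i=q-|M_i|$. By (2), $a_id(i,S)\le10k$.

Since $\Delta(T)=0$, all slots not served by $T$ can be matched. Give each small site $j\notin T$ the vertices matched to its slots, except those in $\bigcup_{i\in T}M_i$. Let $a_j$ count its slots left without a vertex. For each such slot $(j,t)$, some $i\in T$ satisfies $d(j,i)\le2\theta_t$. Indeed, either $i$ serves the slot, or the matched vertex lies in $M_i$ and is closer to $i$ than to $j$. As $\ell_i\le d(j,i)$, we get $d(j,S)\le6d(j,i)\le12\theta_t$.

By (12), $a_jd(j,S)\le96k$, and the load and range at $j$ are at most $8k$. All numbers $a_j$ are integers, so (P1)–(P3) hold with $\delta=0$. □

## 7 Conclusions

We have shown that $(\|\cdot\|^w_\infty,\operatorname{avg})$-$k$-CLUSTER admits an approximation ratio independent of $k$, and that no constant ratio below $2$ is possible for $k\ge5$ unless P = NP. Eight of the nine variants from [1] now have constant-factor approximations, as summarised in Table 1. Its last row follows from the cited results with zero facility costs. Moving centres into their clusters, or passing from radius to diameter, loses only a constant factor there.

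**Table 1** Approximation ratios on metric instances, with new results in bold

| | rad | diam | avg |
|---|---|---|---|
| $\Vert\cdot\Vert_\infty$ | $2$ [1, 2] | $2$ [1] | $\boldsymbol{O(\min\{k,\log n\})}$ (Theorem 4), previously open |
| $\Vert\cdot\Vert^w_\infty$ | $4$ [1] | $4$ [1] | $\boldsymbol{O(1)}$ (Theorem 2), previously $4k-2$ [1] |
| $\Vert\cdot\Vert^w_1$ | $O(1)$ via [2] | $O(1)$ via [2] | $O(1)$ via [3, 14] |

It remains open whether $(\|\cdot\|_\infty,\operatorname{avg})$-$k$-CLUSTER has a constant ratio as well. Theorem 3 misses this by one vertex per cluster. In our proof, this loss arises because a closed site may be absorbed by large clusters at a distance far beyond $k$, which the weighted objective rules out. It would also be interesting to bring the constant of Theorem 2 close to the lower bound.
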